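# Detecting and Estimating a Small Human Share in Gumbel–Max Watermarked Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watermark tests ask whether a large language model (LLM) contributed to a document. We ask whether anyone else did. We work with the Gumbel–max watermark and $N$ tokens, whose next-token distributions are unknown and have no atom above $1-\Delta$. The smallest human share detectable from pivotal statistics is of order $N^{-\frac2\pi\arcsin\sqrt\Delta}$ if $\Delta<1/2$, of order $(N\log N)^{-1/2}$ if $\Delta=1/2$, and of order $N^{-\Delta}$ if $\Delta>1/2$. We also determine, up to constants, the minimax error for estimating a share of at most $N^{-a}$. Its exponent is the value of an obstacle problem, which we solve explicitly and which changes phase at $a=2\Delta/\pi$. Observing the full pseudorandom vectors lowers the detectable share to $N^{-1+o(1)}$ when the alphabet has $o(\log N)$ tokens. It improves none of the exponents when the alphabet is much larger than $\log N$.

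## 1 Introduction

A watermark lets a key holder show that an LLM took part in writing a document [AK23, LRW+25]. The opposite claim also matters. A provider confronted with a harmful watermarked text may want to show that it was altered, and an author may want to show that a document is not raw model output. In both cases the null hypothesis is that every token carries the watermark. The law of such a text depends on next-token prediction (NTP) distributions that the verifier does not know, so this null is composite.

We use the hybrid model of [LRW+26, LWH+25] in the form studied by Chai and Wang [CW26]. Let $\mathcal W$ be an alphabet of $K$ tokens. Position $t\in[N]$ has an NTP distribution $P_t=(p_{t,w})_{w\in\mathcal W}$ and a pseudorandom vector $U_t\sim\mathrm{Unif}(0,1)^{\otimes K}$. Independently over $t$,

$$
w_t=\begin{cases}\arg\max_{w}\,(\log U_{t,w})/p_{t,w}&\text{with probability }1-\eta,\\ \text{a draw from }P_t\text{ independent of }U_t&\text{with probability }\eta .\end{cases}
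$$

We call $\eta$ the *human share*, so the watermark proportion is $1-\eta$. The $P_t$ are arbitrary members of

$$
\mathcal P_\Delta=\{P:\ \max_w p_w\le 1-\Delta\},
$$

where $\Delta\in(0,1)$ is known. Following [CW26], we consider two verifiers.

1. **Full observation.** The verifier sees all pairs $(U_t,w_t)$.
2. **Pivotal reduction.** The verifier sees only $Y_t=U_{t,w_t}$. The variable $X_t=-\log Y_t$ has density
$$
\eta e^{-x}+(1-\eta)g_{P_t}(x),\qquad g_P(x)=\sum_{w:\,p_w>0}e^{-x/p_w}. \tag{1}
$$

Thus a human token produces an exponential variable of rate $1$. A watermarked token produces an unknown mixture of exponentials with rates at least $\theta_0=1/(1-\Delta)$.

### 1.1 Main Results

*How small a human share can be detected, and how accurately can a small share be estimated?*

Fix an error probability $\delta\in(0,1/2)$. The *detection radius* $\rho_N$ is the infimum of those $\rho$ for which some test of $\eta=0$ against $\eta\ge\rho$ has both error probabilities at most $\delta$. For $a\ge0$, the *local minimax error* $\mathcal R_N(a)$ is the infimum of those $\tau$ for which some estimator satisfies $\mathbb P(|\widehat\eta-\eta|>\tau)\le\delta$ whenever $\eta\le N^{-a}$. Both requirements must hold uniformly over $P_1,\dots,P_N\in\mathcal P_\Delta$. A superscript indicates the verifier.

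Throughout, $K\ge\lceil\theta_0\rceil+2$, which means $K\ge4$ when $\Delta\le1/2$. The alphabet may grow with $N$.

**The detection boundary has a transition at $\Delta=1/2$.** We prove that

$$
\rho_N^{\rm piv}\asymp\rho_N^*:=\begin{cases}N^{-\frac2\pi\arcsin\sqrt\Delta},&\Delta<1/2,\\ (N\log N)^{-1/2},&\Delta=1/2,\\ N^{-\Delta},&\Delta>1/2.\end{cases} \tag{2}
$$

The exponent is $\gamma_\Delta=\max\{\frac2\pi\arcsin\sqrt\Delta,\ \Delta\}$.

For comparison, the guarantee for the estimator of [CW26] yields a test with exponent $\frac2\pi\arctan\sqrt\Delta$, which is smaller for every $\Delta$. Rejecting when $\min_tY_t<(\delta/N)^{1-\Delta}$ yields the exponent $\Delta$. At $\Delta=1/4$ these two exponents are about $0.295$ and $0.25$, while the optimal one is $1/3$.

**Small shares are estimated at faster rates.** For $0<a<2\Delta/\pi$, let $0<\phi<\psi<\pi/2$ be the unique solutions of

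$$
\psi+\frac{\sin\psi}{a}=\frac{\pi(1+\Delta)}{2\Delta},\qquad \phi+\frac{\cos\psi\tan\phi}{a}=\frac{\pi(1-\Delta)}{2\Delta}. \tag{3}
$$

The first equation has a root below $\pi/2$ exactly when $a<2\Delta/\pi$. Define

$$
\kappa(\Delta,a)=\begin{cases}\frac2\pi\arctan\sqrt\Delta,&a=0,\\[2pt] \frac1\pi\arccos\frac{\tan\phi}{\tan\psi}+\frac a\pi\arccos\frac{\sin\phi}{\sin\psi},&0<a<2\Delta/\pi,\\[2pt] \frac2\pi\arcsin\sqrt\Delta,&a\ge2\Delta/\pi,\ \Delta\le1/2,\\[2pt] \frac12+a\left(1-\frac1{2\Delta}\right),&a\ge2\Delta/\pi,\ \Delta>1/2.\end{cases}
$$

We exclude throughout the single point $(\Delta,a)=(1/2,1/\pi)$, where three phases meet. We call $\Delta=1/2$, $a>1/\pi$ the *critical case*. Put $\tau_N(a)=(N\log N)^{-1/2}$ in the critical case and $\tau_N(a)=N^{-\kappa(\Delta,a)}$ otherwise. Then

$$
\mathcal R_N^{\rm piv}(a)\asymp N^{-a}\wedge\tau_N(a). \tag{4}
$$

At $a=0$ this is the rate in the upper bound of [CW26]. At $a=\gamma_\Delta$ it is the detection radius. The constants in (2) and (4) do not depend on $K$.

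**Full observation improves the exponents only for small alphabets.** If $K=o(\log N)$, then $\rho_N^{\rm full}=N^{-1+o(1)}$. If $K/\log N\to\infty$, then (2) and (4) hold under full observation up to factors $N^{o(1)}$. Actual vocabularies are far larger than the logarithm of any document length.

### 1.2 Related Work

**Watermarks in hybrid text.** The detection theory in [LRW+25, LRW+26, Lat26] takes unwatermarked text as the null, and [BCL+26] studies the localization of watermarked positions. The proportion estimators of [LWH+25] use auxiliary watermarked samples.

The closest work is [CW26], which has no such samples and studies the worst case over $\eta\in[0,1]$. For pivots it proves the upper bound $N^{-\frac2\pi\arctan\sqrt\Delta}$ and, over unbounded alphabets, a lower bound $N^{-(1/2\wedge c\sqrt\Delta)}$. Its variance calculation associates a circle with each token probability and then bounds every circle by the unit disk. Our starting point is to keep the human circle separate from the others.

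Some watermarks are designed to reveal edits [ZZXR24, XSS+25]. We know of no earlier minimax analysis of this task for the unmodified Gumbel–max watermark.

**Sparse mixtures.** Detection boundaries against a known null are classical [DJ04, CaW14]. For Gaussian contamination with variance ratio $1/(1-\Delta)$, the boundary exponent is $\max\{1/2,\Delta\}$ [AH18]. This agrees with (2) for $\Delta\ge1/2$. The arcsine branch is caused by the composite null.

**Duality and complex analysis.** Our lower bounds use the duality between linear estimators and two-point tests in convex models [DL91, JN09, PW19]. It is combined with the three-lines theorem in [PSW17, PW19]. An arcsine exponent, arising from a slit half-plane as ours does, appears in the extrapolation of completely monotone functions [BG24]. Our estimators use the method of discretizing a Riesz measure into zeros [Yul85, Tot94]. We prove the versions of these tools that we need.

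### 1.3 Paper Organization

Sections 2 and 3 give the procedures for the two verifiers. Section 4 contains the lower bounds, and Section 5 discusses monotone tests and limitations. The remaining proofs are in Appendices A and B.

### 1.4 Notation

Constants, including those in $\lesssim$ and $\asymp$, may depend on $(\Delta,a,\delta)$, and $N$ is large in terms of these. We write $\lambda=\log N$ and $\kappa=\kappa(\Delta,a)$.

We pair the Laplace variable $\theta$ with

$$
s=s(\theta)=(1-\Delta)(2\theta-1).
$$

This change of variables sends:

- the half-plane $\Re\theta>1/2$ to $\mathbb H=\{\Re s>0\}$;
- the line $\Re\theta=\theta_0/2$ to the line $\Re s=\Delta$;
- the watermarked rates $[\theta_0,\infty)$ to the slit $\Sigma=[1+\Delta,\infty)$;
- the human rate $1$ to the point $s_*=1-\Delta$.

Complex functions use principal branches. The Riesz measure of a function is its distributional Laplacian divided by $2\pi$. For harmonic measure and the maximum principle, see [Ran95].

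## 2 Estimation and Testing under Pivotal Reduction

**Theorem 1.** *For each $a\ge0$ there is a function $h$, not depending on $K$, such that $\widehat\eta=N^{-1}\sum_th(X_t)$ satisfies*

$$
\mathbb E(\widehat\eta-\eta)^2\le C\,\tau_N(a)^2\,(1+\eta N^a) \tag{5}
$$

*for all $\eta\in[0,1]$ and all $P_1,\dots,P_N\in\mathcal P_\Delta$. Consequently $\mathcal R_N^{\rm piv}(a)\lesssim N^{-a}\wedge\tau_N(a)$ and $\rho_N^{\rm piv}\lesssim\rho_N^*$.*

We specify $h$ through its Laplace transform. The next lemma is the half-plane form of the identities behind [CW26, Lemma 1].

**Lemma 1.** *Let $f$ be bounded and holomorphic on $\mathbb H$ and real on the real axis. There is a real function $h$ such that, for $X$ exponential with any rate $\vartheta\ge1$,*

$$
\mathbb Eh(X)=f(s(\vartheta)),\qquad \mathbb Eh(X)^2=\frac{\vartheta}{2\pi}\int_{\mathbb R}\frac{|f(s(\vartheta/2+iy))|^2}{\vartheta^2/4+y^2}\,dy. \tag{6}
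$$

*Proof.* The function $f(s(\theta))/\theta$ belongs to the Hardy space $H^2$ of $\{\Re\theta>1/2\}$. By the Paley–Wiener theorem it equals $\int_0^\infty h(x)e^{-\theta x}dx$ for a real $h$ with $\int h^2e^{-x}<\infty$. This gives the mean. Plancherel's identity gives the second moment, with boundary values of $f$ when $\vartheta=1$. ∎

The weight in (6) integrates to one. So if $f(s_*)=1$, then (1) gives

$$
\mathbb E(\widehat\eta-\eta)^2\le\sup_\Sigma|f|^2+\frac1N\sup_{\Re s\ge\Delta}|f|^2+\frac\eta N\sup_{\mathbb H}|f|^2. \tag{7}
$$

When $\eta=N^{-a}$, the three terms balance if the three suprema of $|f|$ are in the ratio $1:N^{1/2}:N^{(1+a)/2}$. Since $\log|f|$ is subharmonic, this leads to an obstacle problem. We seek the largest subharmonic function that is at most $0$ on $\Sigma$, at most $1/2$ on $\{\Re s\ge\Delta\}$, and at most $(1+a)/2$ on $\mathbb H$.

To describe the solution, call a continuous function $m>0$ on $(0,\infty)$ *regular* if $\int_0^1m<\infty=\int_0^\infty m$ and $m(t)\le C_0m(t')$ whenever $t/t'\in[1/4,4]$.

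**Proposition 1.** *There are a set $\Gamma=\{\Delta+it:|t|\ge t_0\}$, with $t_0\in[0,\infty]$, and a continuous function $u:\overline{\mathbb H}\to[0,(1+a)/2]$, with $u(\bar s)=u(s)$, such that:*

1. *$u=(1+a)/2$ on $i\mathbb R$, $u=1/2$ on $\Gamma$, $u=0$ on $\Sigma$, and $u$ is harmonic elsewhere;*
2. *$u\le1/2$ on $\{\Re s\ge\Delta\}$, and $u(s_*)=\kappa$;*
3. *on $\Sigma$ and on each half of $\Gamma$, the Riesz measure of $u$ has a density that is a regular function of the distance to the tip.*

*The point $s_*$ lies on $\Gamma$ only in the critical case. It is then the tip of both halves, and their densities are bounded above and below by positive constants.*

See Appendix A.1 for the proof. The set $\Gamma$, where the middle constraint is active, is empty at $a=0$. For $a>0$ it consists of two rays, which meet when $a$ reaches $2\Delta/\pi$. If $\Delta<1/2$, the resulting line separates $s_*$ from the imaginary axis, and the exponent stops depending on $a$.

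The solution can be realized by a holomorphic function at the cost of only a constant factor.

**Lemma 2.** *There is a holomorphic $f$ on $\mathbb H$, real on the real axis, with $f(s_*)=1$ and $|f(s)|\le CN^{u(s)-\kappa}$.*

See Appendix A.2 for the proof. Inserting this $f$ into (7) proves (5) outside the critical case. Appendix A.3 treats the critical case and derives the test.

## 3 Testing with Full Observation

Chai and Wang [CW26, Lemma 3] show that, for every $P\in\mathcal P_\Delta$, the event

$$
\Big\{U_w<\prod_{v\ne w}U_v^{(1-\Delta)/\Delta}\Big\}
$$

has probability $0$ for a watermarked token $w$ and probability $\Delta^{K-1}$ for an unwatermarked one. Reject the null if this event occurs at any position. This test never errs under the null, and it misses with probability at most $\exp(-N\eta\Delta^{K-1})$.

Conversely, the document contains no human token with probability at least $1-N\eta$. Hence

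$$
\frac{1-2\delta}{N}\le\rho_N^{\rm full}\le\frac{\log(1/\delta)}{N\Delta^{K-1}}.
$$

This gives $\rho_N^{\rm full}=N^{-1+o(1)}$ when $K=o(\log N)$. For large alphabets, Theorem 3 below shows that the pivotal test already has the optimal exponent.

## 4 Information-Theoretic Lower Bounds

For both verifiers we draw the $P_t$ independently from a prior. The observations are then i.i.d. with density $\eta g_\circ+(1-\eta)g$. Here $g_\circ$ is a fixed unwatermarked density, and $g$ ranges over a convex set $\mathcal G$ of densities with $g/g_\circ$ bounded.

Given $g_*\in\mathcal G$ and $\bar\eta\in(0,1]$, put $\bar g=g_*+\bar\eta g_\circ$ and

$$
M(\bar\eta)=\sup\Big\{\int hg_\circ:\ \sup_{g\in\mathcal G}\Big|\int hg\Big|\le1,\ \int h^2\bar g\le N\Big\}. \tag{8}
$$

Replacing $h$ by $\sqrt b\,h$ shows that

$$
M(b\bar\eta)\le b^{-1/2}M(\bar\eta),\qquad 0<b\le1. \tag{9}
$$

**Lemma 3.** *There is $c=c(\delta)>0$ such that $\mathcal R_N(a)\ge\frac c2\,\big(N^{-a}\wedge M(N^{-a})^{-1}\big)$. If $\bar\eta M(\bar\eta)\le1$, then also $\rho_N\ge c\bar\eta$.*

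See Appendix B.1 for the proof. It remains to bound $M$ from above.

### 4.1 Lower Bound under Pivotal Reduction

**Theorem 2.** *For every $K\ge\lceil\theta_0\rceil+2$, we have $\mathcal R_N^{\rm piv}(a)\gtrsim N^{-a}\wedge\tau_N(a)$ and $\rho_N^{\rm piv}\gtrsim\rho_N^*$.*

Take $g_\circ(x)=e^{-x}$, and let $\mathcal G$ be the convex hull of $\{g_P:P\in\mathcal P_\Delta\}$. Let $g_*=g_{P^*}$, where $P^*\in\mathcal P_\Delta$ has an atom of mass $1-\Delta$. Then $g_*(x)\ge e^{-\theta_0x}$.

**Proposition 2.** *Outside the critical case, $M(N^{-a})\le CN^{\kappa}$. If $\Delta=1/2$, then $M(\bar\eta)^2\le N\log(1+1/\bar\eta)$ for every $\bar\eta$.*

See Appendix B.2 for the proof.

*Proof of Theorem 2.* The estimation bound follows from Lemma 3 and Proposition 2.

For testing with $\Delta\ne1/2$, note that $\gamma_\Delta\ge\Delta>2\Delta/\pi$, so $\kappa(\Delta,\gamma_\Delta)=\gamma_\Delta$. By (9), the choice $\bar\eta=bN^{-\gamma_\Delta}$ gives $\bar\eta M(\bar\eta)\le C\sqrt b$. This is at most $1$ for a small constant $b$. For $\Delta=1/2$, the choice $\bar\eta=(N\log N)^{-1/2}$ gives $\bar\eta M(\bar\eta)\le1$ directly. In both cases Lemma 3 applies. ∎

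### 4.2 Lower Bound with Full Observation

**Theorem 3.** *If $K/\log N\to\infty$, then*

$$
\mathcal R_N^{\rm full}(a)=N^{-(a\vee\kappa(\Delta,a))+o(1)},\qquad \rho_N^{\rm full}=N^{-\gamma_\Delta+o(1)}.
$$

Now take densities with respect to the law of $U$ times counting measure on $\mathcal W$. Let $\mathcal G$ consist of the watermarked densities under finitely supported priors that are invariant under relabeling the tokens. Under every such prior an unwatermarked token is uniform, so $g_\circ\equiv1/K$.

The difficult priors have one heavy token and $m$ light tokens, hidden at random among many tokens of probability zero. The likelihood of the full observation is then a polynomial in $m$. At complex $m$ it is approximately a Laplace kernel, so the same obstacle problem applies.

**Proposition 3.** *Suppose $K/\log N\to\infty$. For each $\epsilon_0>0$ and all large $N$, there is $g_*\in\mathcal G$ with $M(N^{-a})\le N^{\kappa+\epsilon_0}$.*

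See Appendix B.3 for the proof.

*Proof of Theorem 3.* The upper bounds follow from Theorem 1. Lemma 3 and Proposition 3 give the estimation lower bound. For testing, take $a=\gamma_\Delta$ and $\bar\eta=N^{-\gamma_\Delta-2\epsilon_0}$. Then $\bar\eta M(\bar\eta)\le1$ by (9), and Lemma 3 applies again. ∎

## 5 Discussion

**Monotone tests.** Human tokens make pivots smaller. It is therefore natural to use a *monotone* test, one that still rejects if any $Y_t$ is decreased. Examples are the minimum test, one-sided higher criticism, and sums of decreasing scores. For $\Delta<1/2$, all such tests miss the boundary (2).

**Claim 1.** *If $K$ is large enough in terms of $\Delta$, then every monotone test of level $\delta$ has worst-case power at most $\delta+CN\eta^{1/\Delta}$ at share $\eta$.*

See Appendix B.4 for the proof.

**Dependence and the edit model.** Theorem 1 uses only a mean and a second moment at each position. It therefore remains valid when $P_t$ depends on the past and (1) holds conditionally, because the centered summands are martingale differences.

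The model does treat all human pivots as uniform. An in-place substitution that reuses the original pseudorandom vector has a stochastically smaller pivot [Ye26], and our rates do not cover that alternative. The tests also need a valid $\Delta$, since a deterministic position has the same pivot law as a human one.

**Remaining cases.** We have not treated the point $(\Delta,a)=(1/2,1/\pi)$, or full observation with $K\asymp\log N$. Our constants are for fixed $(\Delta,a)$, and the estimator in Theorem 1 is tuned to $a$. The test needs only $\Delta$ and $\delta$.

## A Remaining Proofs of Upper Bounds

### A.1 Proof of Proposition 1

On $\overline{\mathbb H}$, the function $\Re\arccos$ is continuous with values in $[0,\pi/2]$. It equals $\pi/2$ on $i\mathbb R$, vanishes on $[1,\infty)$, and is harmonic elsewhere.

In each case below, the Riesz density along a ray is $1/(2\pi)$ times the jump of the normal derivative. The tips carry no further mass, because $u$ is bounded. We write $d$ for the distance to the relevant tip.

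**Case I: $a=0$.** Take $\Gamma=\emptyset$ and $u(s)=\frac1\pi\Re\arccos\frac{s}{1+\Delta}$. Then

$$
u(s_*)=\tfrac1\pi\arccos\tfrac{1-\Delta}{1+\Delta}=\tfrac2\pi\arctan\sqrt\Delta .
$$

The density on $\Sigma$ is comparable to $(d(1+d))^{-1/2}$, which is regular.

**Case II: $a\ge2\Delta/\pi$.** Take $t_0=0$ and

$$
u(s)=\begin{cases}\frac12+\frac a{2\Delta}(\Delta-\Re s),&0\le\Re s\le\Delta,\\[2pt] \frac1\pi\Re\arccos(s-\Delta),&\Re s\ge\Delta.\end{cases}
$$

The density on $\Sigma$ is of the same order as in Case I. The jump at $\Delta+it$ is

$$
\frac a{2\Delta}-\frac1{\pi\sqrt{1+t^2}}.
$$

This is comparable to $1$ if $a>2\Delta/\pi$, and to $1\wedge t^2$ if $a=2\Delta/\pi$. Substitution gives $u(s_*)=\kappa$, using $\arccos(1-2\Delta)=2\arcsin\sqrt\Delta$. Finally, $s_*\in\Gamma$ exactly when $\Delta=1/2$.

**Case III: $0<a<2\Delta/\pi$.** With $\psi$ from (3), put $b=\tan\psi$, $A=(\cos\psi)/a$ and $y_0=\sqrt{1+1/A}$. On $\mathbb H$ define

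$$
\sigma(\zeta)=\frac{2\Delta}\pi(A\zeta+\arctan\zeta),\qquad\text{so that}\qquad \sigma'(\zeta)=\frac{2\Delta A}{\pi}\,\frac{\zeta^2+y_0^2}{\zeta^2+1}.
$$

Its boundary values are symmetric under conjugation and satisfy

$$
\sigma(iy)=\begin{cases}\frac{2\Delta i}{\pi}(Ay+\operatorname{artanh}y),&0\le y<1,\\[2pt] \Delta+\frac{2\Delta i}{\pi}(Ay+\operatorname{arcoth}y),&y>1.\end{cases}
$$

As $y$ increases from $0$ to $1$, the image runs up the imaginary axis. For $1<y<y_0$ it descends the line $\Re s=\Delta$ to a point $\Delta+it_0$ with $t_0>0$. For $y>y_0$ it ascends that line again. Also, $\sigma(\zeta)\sim2\Delta A\zeta/\pi$ at infinity.

By the argument principle, $\sigma$ is the Schwarz–Christoffel map of $\mathbb H$ onto $\mathbb H\setminus\Gamma$. The sign of $\sigma'(iy)$ shows that $1<y<y_0$ gives the left side of the upper ray, and $y>y_0$ its right side. Equations (3) say that $\sigma(b)=1+\Delta$ and $\sigma(\tan\phi)=s_*$.

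Define $u(\sigma(\zeta))=\Re\Omega(\zeta)$, where

$$
\Omega(\zeta)=\frac1\pi\arccos\frac\zeta b+\frac a\pi\arccos\frac{\zeta}{\sin\psi\,\sqrt{1+\zeta^2}}.
$$

The map $\zeta\mapsto\zeta/\sqrt{1+\zeta^2}$ takes $\mathbb H$ conformally onto $\mathbb H\setminus[1,\infty)$. It takes $[b,\infty)$ to $[\sin\psi,1)$. Its boundary value at $iy$ is imaginary for $|y|<1$ and lies in $(1,\infty)$ for $|y|>1$.

Hence $\Omega$ is holomorphic on $\mathbb H\setminus[b,\infty)$, and $0\le\Re\Omega\le(1+a)/2$. Its real part equals $(1+a)/2$ at $iy$ for $|y|<1$, equals $1/2$ at $iy$ for $|y|>1$, and vanishes on $[b,\infty)$. This proves property 1. Substituting $\zeta=\tan\phi$ gives $u(s_*)=\kappa$.

Differentiation gives

$$
\Omega'(\zeta)=-\frac{1}{\pi\sqrt{b^2-\zeta^2}}\cdot\frac{\zeta^2+y_0^2}{\zeta^2+1}.
$$

Writing $\partial_1,\partial_2$ for the derivatives in $\Re s$ and $\Im s$, we obtain

$$
\partial_1u-i\partial_2u=\frac{\Omega'}{\sigma'}=-\frac1{2\Delta A\sqrt{b^2-\zeta^2}}. \tag{10}
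$$

So $\partial_1u<0$ off $\Gamma\cup\Sigma$, and $\partial_2u>0$ in the upper half of that region. Along the segment from $\Delta$ to $\Delta+it_0$, the function $u$ therefore increases to $1/2$. It follows that $u\le1/2$ on the line $\Re s=\Delta$, and hence to its right. This proves property 2.

For $t>t_0$, let $iy_-$ and $iy_+$ be the preimages of $\Delta+it$, with $1<y_-<y_0<y_+$. By (10), the jump there is

$$
\frac1{2\Delta A}\left(\frac1{\sqrt{b^2+y_-^2}}-\frac1{\sqrt{b^2+y_+^2}}\right)>0.
$$

It is comparable to $1\wedge\sqrt d$. Indeed, $\sigma'$ has a simple zero at $iy_0$, and $(y_-,y_+)\to(1,\infty)$ as $t\to\infty$. On $\Sigma$ the jump is $1/(\Delta A\sqrt{\zeta^2-b^2})\asymp(d(1+d))^{-1/2}$. This proves property 3. ∎

### A.2 Proof of Lemma 2

We first replace a regular density by unit point masses.

**Lemma 4.** *Let $m$ be regular, and let $z_0\in\mathbb C\setminus[0,\infty)$. For every $\lambda>0$ there are a locally finite sum $\nu$ of unit masses on $(0,\infty)$ and a function $E$ with Riesz measure $\nu-\lambda m(t)\,dt$ such that*

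$$
E(z_0)=0,\qquad E(z)\le C\big(1+\big|\log|z|\big|\big).
$$

*The constant $C$ does not depend on $\lambda$. If $m\asymp1$, one may instead require $E(0)=0$ and $E\le C$.*

*Proof.* Partition $[0,\infty)$ into consecutive cells $I$ with $\lambda\int_Im=1$. Put a unit mass at each centroid $\lambda\int_Itm(t)\,dt$. The function $D(t)=\nu[0,t]-\lambda\int_0^tm$ satisfies $|D|\le1$ and vanishes at cell endpoints. Letting $T\to\infty$ along these endpoints, define

$$
E(z)=\lim_T\int_0^T\log\frac{|z-t|}{|z_0-t|}\,dD(t).
$$

For $z\notin[0,\infty)$, integration by parts gives

$$
E(z)=\int_0^\infty D(t)\,\Re\Big(\frac1{z-t}-\frac1{z_0-t}\Big)dt .
$$

The kernel is $O(t^{-2})$ at infinity, locally uniformly in $z$. Thus the limit exists and has the stated Riesz measure. By continuity, it suffices to prove the bound off the ray.

Put $r=|z|$ and $J=[r/2,2r]$. Outside $J$ we have $|z-t|\ge(r\vee t)/2$. So $|D|\le1$ bounds everything except $\int_JD\,\Re(z-t)^{-1}dt$ by $C(1+|\log r|)$. Integrating by parts again, this remaining term equals

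$$
\int_J\ell\,dD+O(1),\qquad\text{where}\quad \log\frac{|r-t|}{3r}\le\ell(t):=\log\frac{|z-t|}{3r}\le0\ \text{ on }J.
$$

At most two cells meet $J$ without lying inside it. For such a cell the atom contributes at most $0$. The continuous part has density at most $C_0/|I\cap J|$ on $I\cap J$. It therefore contributes at most $C_0$ times the average of $\log(3r/|r-t|)$ over $I\cap J$. This average is bounded, because $I\cap J$ contains an endpoint of $J$.

The cells inside $J$ have lengths in $[l,C_0l]$ for some $l$. Each of them satisfies

$$
\int_I\log|z-t|\,dD(t)\le C\min\Big\{1,\frac{l^2}{\operatorname{dist}(z,I)^2}\Big\}. \tag{11}
$$

If $\operatorname{dist}(z,I)\ge l$, this holds even in absolute value by Taylor's formula, since $dD$ annihilates affine functions on $I$. Otherwise, rescale by $l$. The atom is then at bounded distance from $z$, and the continuous part has bounded density, so integrability of the logarithm gives (11). Since $\operatorname{dist}(z,I)\ge\operatorname{dist}(r,I)$, the bounds (11) sum to a constant. This proves the first assertion.

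If $m\asymp1$, all cells have comparable length. Then (11) shows that $E_0(z)=\sum_I\int_I\log|z-t|\,dD$ is at most $C$ everywhere. Jensen's inequality on each cell gives $E_0(0)\ge0$. Take $E=E_0-E_0(0)$. ∎

*Proof of Lemma 2.* After a rigid motion, apply Lemma 4 to each ray in Proposition 1, with $\lambda=\log N$ and with $s_*$ as the normalization point. In the critical case, use its last assertion for the two halves of $\Gamma$. Denote the resulting functions by $E_j$ and the tips by $s_j$.

The Riesz measure of $\lambda u+\sum_jE_j$ is a locally finite sum of unit masses. By Weierstrass's theorem and the simple connectivity of $\mathbb H$, this function equals $\log|f_0|$ for a holomorphic $f_0$. In particular, $|f_0(s_*)|=N^\kappa$.

For each tip $s_j\ne s_*$, multiply $f_0$ by $\big((s-s_j)/(1+s)^2\big)^k$, where $k$ is a large fixed integer. On $\mathbb H$ we have

$$
\frac{|s-s_j|}{|1+s|^2}\le C\min\{|s-s_j|,\ |s-s_j|^{-1}\}.
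$$

These factors thus absorb the logarithmic terms from Lemma 4, and they change the value at $s_*$ by a fixed nonzero constant.

After normalization we obtain $f_1$ with $f_1(s_*)=1$ and $|f_1|\le CN^{u-\kappa}$. Take $f(s)=\frac12\big(f_1(s)+\overline{f_1(\bar s)}\big)$. ∎

### A.3 Proof of Theorem 1

To finish (5), consider the critical case, where $s=\theta-1/2$. Fix $a'\in(1/\pi,a)$, and let $f$ be given by Lemma 2 for $a'$. Apply Lemma 1 to $f\chi$, where

$$
\chi(s)=\int_0^1e^{-Lv(s-1/2)}dv,\qquad L=\tfrac12(a-a')\log N.
$$

We have $\chi(s_*)=1$, and the three error terms are bounded as follows.

- On $\Sigma$, $|f\chi|\le CN^{-1/2}/L$. This bounds the bias.
- For $\Re s\ge1/2$, $|f\chi|\le C\min\{1,(L|\Im s|)^{-1}\}$. The weight in (6) is at most $1$, so each watermarked second moment is at most $C/L$.
- On $\mathbb H$, $|f\chi|^2\le CN^{a'}e^L\le CN^a/\log N$. This bounds the human second moment.

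Together these give (5). Chebyshev's inequality and the trivial estimator $0$ now give the bound on $\mathcal R_N^{\rm piv}(a)$ in all cases.

For the test, take $a=\gamma_\Delta$. Then $\tau_N(a)=\rho_N^*\le N^{-a}$, so (5) yields

$$
\mathbb E(\widehat\eta-\eta)^2\le C\rho_N^*(\rho_N^*+\eta).
$$

Reject when $\widehat\eta>C_1\rho_N^*$. The type-I error is at most $C/C_1^2$. For $\eta\ge2C_1\rho_N^*$, the type-II error is at most

$$
\frac{4C\rho_N^*(\rho_N^*+\eta)}{\eta^2}\le \frac C{C_1^2}+\frac{2C}{C_1}.
$$

Both are below $\delta$ when $C_1$ is large. ∎

## B Remaining Proofs of Lower Bounds

### B.1 Proof of Lemma 3

Let $\tau=\bar\eta\wedge M(\bar\eta)^{-1}$, and use the Hilbert norm $\|v\|^2=\int v^2/\bar g$. Consider the convex set

$$
\mathcal C=\{\alpha g-\alpha'g'+v:\ \alpha,\alpha'\in[0,1],\ g,g'\in\mathcal G,\ \|v\|\le N^{-1/2}\}.
$$

For every $h\in L^2(\bar g)$, homogeneity in (8) gives

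$$
\sup_{q\in\mathcal C}\int hq\ \ge\ \sup_{g\in\mathcal G}\Big|\int hg\Big|+\Big(\frac1N\int h^2\bar g\Big)^{1/2}\ \ge\ \tau\int hg_\circ .
$$

By the separation theorem, $\tau g_\circ$ lies in the closure of $\mathcal C$. Hence $\tau g_\circ=\alpha g-\alpha'g'+v$ with $\alpha,\alpha',g,g'$ as above and $\|v\|\le2N^{-1/2}$.

For $c\le1/3$, set $\eta_1=c\bar\eta$ and $\eta_0=c(\bar\eta-\tau)$, and define

$$
q_0=\eta_0g_\circ+c\alpha g+(1-\eta_0-c\alpha)g_*,\qquad q_1=\eta_1g_\circ+c\alpha'g'+(1-\eta_1-c\alpha')g_*.
$$

Since $\mathcal G$ is convex, $q_i$ is a model density with share $\eta_i$. Moreover,

$$
q_1\ge c\bar g,\qquad q_1-q_0=c\Big(v-g_*\int v\Big).
$$

Using $\|g_*\|\le1$ and $|\int v|\le\sqrt2\|v\|$, we obtain

$$
\chi^2(q_0\,\|\,q_1)\le c^{-1}\|q_1-q_0\|^2\le25c/N.
$$

The $N$-fold products therefore have total variation distance at most $\frac12\sqrt{e^{25c}-1}$. For small $c$ this is below $1-2\delta$, so no test separates them with both errors at most $\delta$.

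The two shares are at most $\bar\eta$ and differ by $c\tau$, which proves the estimation bound. If $\bar\eta M(\bar\eta)\le1$, then $\eta_0=0$, which proves the testing bound. ∎

### B.2 Proof of Proposition 2

Let $h$ be feasible in (8). If $\Delta=1/2$, Cauchy–Schwarz gives

$$
\Big(\int he^{-x}\Big)^2\le N\int_0^\infty\frac{e^{-2x}\,dx}{e^{-2x}+\bar\eta e^{-x}}=N\log(1+1/\bar\eta).
$$

Now exclude the critical case and let $\bar\eta=N^{-a}$. Put $F(s(\theta))=\int_0^\infty h(x)e^{-\theta x}dx$. We must bound $F(s_*)$.

**Step 1: $F$ is bounded on the slit.** This is a stability argument for Cauchy's equation, in the manner of [Hye41]. The function $H(p)=\int he^{-x/p}dx$, with $H(0)=0$, is continuous on $[0,1]$. It satisfies $|\sum_wH(p_w)|\le1$ for every $P\in\mathcal P_\Delta$.

Let $k=\lceil\theta_0\rceil$ and $p+p'\le1-\Delta$. Complete $(p,p')$ and $(p+p',0)$ to members of $\mathcal P_\Delta$ by dividing the remaining mass equally among $k$ further tokens. Comparing the two gives

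$$
|H(p)+H(p')-H(p+p')|\le2.
$$

Write $H(p)=\alpha p+\widetilde H(p)$ with $\widetilde H(1-\Delta)=0$, and let $B=\max_{[0,1-\Delta]}|\widetilde H|$. For $p\le(1-\Delta)/2$, taking $p'=p$ gives $|\widetilde H(p)|\le B/2+1$. For larger $p$, taking $p'=1-\Delta-p$ gives $|\widetilde H(p)|\le B/2+3$. Hence $B\le6$.

The uniform distribution on $k$ tokens gives $|\alpha|\le1+6k$. Thus $|F|\le7+6k$ on $\Sigma$.

**Step 2: bounds on the two lines.** Since $\bar g\ge e^{-\theta_0x}+N^{-a}e^{-x}$, Plancherel's identity gives

$$
\int_{\Re s=\Delta}|F|^2\,|ds|\le CN,\qquad\int_{\Re s=0}|F|^2\,|ds|\le CN^{1+a}. \tag{12}
$$

Replacing $h$ by $h\mathbf 1_{[0,T]}$ preserves (12). It changes $F$ on $\Sigma\cup\{s_*\}$ by at most $\int_T^\infty|h|e^{-x}$, which tends to $0$. We may therefore assume that $F$ is entire and bounded on $\overline{\mathbb H}$.

**Step 3: harmonic measure.** Let $\omega$ be the harmonic measure at $s_*$ of its component in $\mathbb H\setminus(\Gamma\cup\Sigma)$. For Borel sets $V\subset i\mathbb R\cup\Gamma$ of length $|V|$, we claim that

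$$
\omega(V)\le C|V|^{1/2}. \tag{13}
$$

On $i\mathbb R$, enlarge the domain to $\mathbb H$, whose Poisson kernel at $s_*$ is bounded. On either half of $\Gamma$, enlarge it to the complement of that ray. The square-root map shows that harmonic measure there has density at most $Cd^{-1/2}$, where $d$ is the distance to the tip. This proves (13).

Proposition 1 gives $\int u\,d\omega=\kappa$. Since $\log|F|$ is subharmonic and bounded above,

$$
\log|F(s_*)|-\kappa\lambda\le\int\log\big(|F|N^{-u}\big)\,d\omega\le\int_0^\infty\omega\{|F|>N^ue^y\}\,dy.
$$

Once $y$ exceeds a constant, the boundary set in braces misses $\Sigma$ by Step 1. By (12), it then has length at most $Ce^{-2y}$. So (13) bounds the last integral by a constant. ∎

### B.3 Proof of Proposition 3

Write $e_v=-\log U_v$. Fix a large $S$, and then a small $\epsilon>0$. Put

$$
B=2+a,\qquad\alpha=\epsilon/\lambda,\qquad n=\lceil B\lambda/\epsilon^4\rceil.
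$$

For large $N$ we have $n<K$, so we can label some of the tokens $0,1,\dots,n$. Sums over $v$ below run over these tokens. We write $\lessapprox$ for an inequality that holds for large $N$ up to a factor $N^{C_S\epsilon}$, where $C_S$ does not depend on $\epsilon$.

**Step 1: a polynomial likelihood.** Give weight $1$ to token $0$ and weight $\alpha$ to each token in a uniformly random $m$-subset of $[n]$. Give all other tokens weight zero, and normalize by $\theta=1+m\alpha$. The resulting NTP distribution lies in $\mathcal P_\Delta$ when $\theta\ge\theta_0$.

Let $x_0=e_0$ and $x_v=e_v/\alpha$ for $v\in[n]$. Among tokens of positive weight, the watermark selects the one with the smallest $x_v$. Define

$$
R(x)=\#\{j\in[n]:x_j<x\},\qquad\Pi_m(x)=\prod_{i=0}^{R(x)-1}\Big(1-\frac m{n-i}\Big).
$$

Here $\Pi_m(x)$ is the probability that the random subset avoids the $R(x)$ tokens counted. Given $e$, the selection probabilities are therefore

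$$
L_m(e,0)=\Pi_m(x_0),\qquad L_m(e,v)=\mathbf 1\{x_v<x_0\}\,\frac m{n-R(x_v)}\,\Pi_m(x_v)\quad(v\in[n]).
$$

These are polynomials in $m$, and $L_0(e,v)=\mathbf 1\{v=0\}$.

Let $m_*=\lceil(\theta_0-1)/\alpha\rceil$, and let $g_*$ be the average of $L_{m_*}$ over all relabelings of $\mathcal W$. Averaging a feasible $h$ in (8) over relabelings preserves feasibility and the objective. We may thus assume that $h$ is invariant. Then $\int hg_\circ=\mathbb Eh(e,0)$, and

$$
\mathbb Eh(e,v)^2\le N^{1+a},\qquad \mathbb E\sum_vh^2L_{m_*}\le N,\qquad\Big|\mathbb E\sum_vhL_m\Big|\le1 \tag{14}
$$

for every token $v$ and every integer $m\in[m_*,n]$.

**Step 2: complex values of $m$.** Let $G$ be the event that $x_0\le B\lambda$ and

$$
\sup_{x\ge0}\big|R(x)/n-(1-e^{-\alpha x})\big|\le\epsilon^2.
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], the second condition fails with probability at most $2e^{-2n\epsilon^4}$. Hence $\mathbb P(G^c)\le3N^{-B}$. On $G$, for $x\le B\lambda$,

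$$
R(x)/n=\alpha x+O(\epsilon^2)=O(\epsilon).
$$

Now let $m=(\theta-1)/\alpha$ with $\theta$ complex and $|\theta|\le S+1$. Then $|m|=O_S(\lambda/\epsilon)$ and $|m|/n=O_S(\epsilon^3)$. Expanding the logarithm gives, on $G$ and for $x\le B\lambda$,

$$
\log|\Pi_m(x)|=-\frac{R(x)}n\,\Re m+O_S(|m|\epsilon^2)=-x(\Re\theta-1)+O_S(\epsilon\lambda).
$$

Consequently, on $G$ and for $x_v\le x_0$,

$$
|L_m(e,v)|\lessapprox e^{-x_v(\Re\theta-1)},\qquad e^{-x_v(\theta_0-1)}\lessapprox L_{m_*}(e,v).
$$

Here we used $|m|/(n-R)\le1$ and $m_*/(n-R)\ge1/n$. For $x_v>x_0$, every $L_m(e,v)$ vanishes, and we omit those terms. It follows that

$$
|L_m|^2\lessapprox e^{x_0}\ \text{ if }\Re\theta\ge\tfrac12,\qquad |L_m|^2/L_{m_*}\lessapprox e^{x_0}\ \text{ if }\Re\theta\ge\tfrac{\theta_0}2.
$$

Define the real polynomial

$$
\Phi(\theta)=\mathbb E\Big[\mathbf 1_G\sum_vh(e,v)L_m(e,v)\Big].
$$

We have $\mathbb E[\mathbf 1_Ge^{x_0}]\le B\lambda$ and $n=O_\epsilon(\lambda)$. So Cauchy–Schwarz and (14) give, for $|\theta|\le S+1$,

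$$
|\Phi(\theta)|\lessapprox N^{(1+a)/2}\ \text{ if }\Re\theta\ge\tfrac12,\qquad|\Phi(\theta)|\lessapprox N^{1/2}\ \text{ if }\Re\theta\ge\tfrac{\theta_0}2. \tag{15}
$$

For integers $m\in[0,n]$ we have $0\le L_m\le1$. Removing $\mathbf 1_G$ then changes $\Phi$ by at most $(n+1)\sqrt{3N^{1+a-B}}\le1$. Thus

$$
\Big|\Phi(1)-\int hg_\circ\Big|\le1,\qquad|\Phi|\le2\ \text{ on }(1+\alpha\mathbb Z)\cap[\theta_0,S+1]. \tag{16}
$$

**Step 3: from the lattice to the slit.** Let $J=\lceil(1+a)\lambda/\log(1/\epsilon)\rceil$, which is at most $\lambda/2$ for small $\epsilon$. Given $\theta\in[\theta_0,S]$, interpolate $\Phi$ at the next $J$ lattice points to the right of $\theta$. The $j$th Lagrange basis polynomial has modulus at most $\binom Jj$ at $\theta$. By (16), the interpolant there has modulus at most $2^{J+1}$.

For small $\epsilon$, (15) gives $|\Phi|\le N^{1+a}$ on the disks of radius $1/2$ centered in $[\theta_0,S+1/2]$. By Cauchy's estimate, the interpolation remainder is at most

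$$
N^{1+a}\,2^J\,J!\,\alpha^J\le N^{1+a}(2J\alpha)^J\le N^{1+a}\epsilon^J\le1.
$$

Hence $|\Phi|\le2^{J+2}\le N^{C/\log(1/\epsilon)}$ on $[\theta_0,S]$.

**Step 4: comparison with $u$.** Let $D_S=\{\Re\theta>1/2,\ |\theta|<S\}$, and let $\omega_S(\theta)$ be the harmonic measure in $D_S$ of its circular arc. Consider

$$
\lambda^{-1}\log|\Phi(\theta)|-u(s(\theta))-\tfrac{1+a}2\,\omega_S(\theta).
$$

This function is bounded above, and it is subharmonic in $D_S$ off the preimage of $\Gamma\cup\Sigma$. By (15), Step 3 and $u\ge0$, it is at most

$$
\epsilon':=C_S\epsilon+C/\log(1/\epsilon)
$$

on that preimage and on $\partial D_S$ apart from the two corners. The maximum principle gives

$$
\lambda^{-1}\log|\Phi(1)|\le\kappa+\epsilon'+\tfrac{1+a}2\,\omega_S(1).
$$

Since $\omega_S(1)\to0$ as $S\to\infty$, we can choose $S$ and then $\epsilon$ so that the right side is at most $\kappa+\epsilon_0/2$. All bounds are uniform in $h$, so (16) completes the proof. ∎

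### B.4 Proof of Claim 1

Take $P^*\in\mathcal P_\Delta$ with an atom of mass $1-\Delta$. Under the null with $P_t\equiv P^*$, the pivot has distribution function $F_0(y)=\sum_{p_w^*>0}p_w^*y^{1/p_w^*}$. It satisfies

$$
(1-\Delta)y^{\theta_0}\le F_0(y)\le y^{\theta_0}.
$$

Choose an integer $k\ge1+\max_{p_w^*>0}1/p_w^*$, so that $y^k\le yF_0(y)$, and suppose $K\ge k$. Under the alternative with share $\eta$ and every $P_t$ uniform on $k$ tokens, the distribution function is

$$
F_1(y)=y^k+\eta(y-y^k)\le yF_0(y)+\eta ky(1-y).
$$

This is at most $F_0(y)$ whenever $y\ge y_1:=(\eta k\theta_0)^{(1-\Delta)/\Delta}$. We may assume $y_1<1$, since otherwise the claim is trivial.

Couple the two samples by their quantile functions. Every alternative pivot is then at least the corresponding null pivot, except on an event of probability at most $NF_0(y_1)\le CN\eta^{1/\Delta}$. Outside this event, a monotone test that rejects the alternative sample also rejects the null sample. ∎
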